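# On the Most Discriminative Boolean Functions for Arbitrary Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe the components of an i.i.d. source with distribution $P_0$ or $P_1$, and each sends one bit to a receiver. Chen, Watanabe, and Yu found the best Bayesian test for binary symmetric sources. For general sources they gave a bound in terms of the maximal correlation difference (MCD), an $n$-letter quantity that does not tensorize. We ask whether the best performance can be read from a single letter.

For finite alphabets and hypotheses with the same marginals, we introduce a single-letter quantity $\Gamma$, computable by semidefinite programming, and prove that $\min\{\Gamma,1\}$ tensorizes. This extends Witsenhausen's theorem on maximal correlation. With a uniform prior and unlimited samples, the optimal correct probability exceeds $1/2$ by at least $\min\{\Gamma,1\}/10$ and at most $\min\{\Gamma,1\}/2$. For every value of $\Gamma$, we find the best possible upper and lower bounds on the limit of the MCD. This limit gives the exact optimum when the terminals share entanglement. The definition of $\Gamma$ uses complex-valued functions, and the correlations of real-valued single-letter functions do not suffice for any constant-factor characterization. We also determine when the error probability can vanish, and give a constant-factor formula for the largest Fisher information in the product of the two bits.

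## I. Introduction

Amari asked which Boolean functions best preserve information about the correlation of two binary sources [3]. Chen, Watanabe, and Yu studied the corresponding testing problem [1], and subsequently proved the Amari–Kobayashi conjecture that parities maximize the Fisher information [2]. For testing correlation $\rho_0$ against $\rho_1$ from $n$ samples, with one bit from each terminal, they showed that the optimal correct probability is
$$
\frac12+\frac14\max_{1\le k\le n}|\rho_0^k-\rho_1^k|.
$$

For general sources, they introduced the maximal correlation difference (MCD) and used it to bound the correct probability [1, Sec. V-A]. When one hypothesis is independence, the MCD is the maximal correlation, which Witsenhausen showed does not depend on $n$ [4]. In general this property is lost. For $(\rho_0,\rho_1)=(1-\epsilon,1-2\epsilon)$ with small $\epsilon$, the MCD of one letter is $\epsilon$, whereas long parities raise it to about $1/4$. Here the growth can be computed because one Fourier basis diagonalizes both hypotheses. General sources have no such basis.

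In this paper, we ask which single-letter quantity takes the place of maximal correlation for a pair of sources. Let $P_0$ and $P_1$ be distributions on a finite set $\mathcal X\times\mathcal Y$ with the same marginals. (If a marginal differs, one terminal can solve the problem alone.) Our answer is
$$
\Gamma(P_0,P_1):=\sup_{f,g}\frac{\big|\mathbb E_0[\bar fg]-\mathbb E_1[\bar fg]\big|}{2-\big|\mathbb E_0[\bar fg]+\mathbb E_1[\bar fg]\big|},\tag{1}
$$
where $f=f(X)$ and $g=g(Y)$ are complex-valued, $\mathbb E|f|^2\le1$, $\mathbb E|g|^2\le 1$, and $0/0:=0$.

We prove that $\bar\Gamma:=\min\{\Gamma,1\}$ tensorizes. This follows from a comparison theorem: if the single-letter correlations of a pair are dominated by those of a binary symmetric pair, then so are its $n$-letter correlations. The level-$k$ bounds of [1] for the Bayesian problem, and for the divergence of unbiased functions, therefore extend to every dominated pair.

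We then prove that the optimal correct probability $\mathrm P_{\mathrm c}^\star$, under a uniform prior and with unlimited samples, satisfies
$$
\frac{\bar\Gamma}{10}\le \mathrm P_{\mathrm c}^\star-\frac12\le\frac{\bar\Gamma}{2}.
$$
The constants do not depend on the alphabets or the distributions. The upper constant is optimal. We do not determine the best lower constant, but it lies between $0.102$ and $0.162$. For the limit of the MCD, both of our bounds are optimal at every value of $\Gamma$.

Complex-valued functions are essential. We exhibit two pairs whose real single-letter correlations are identical, although one admits a constant advantage and the other an arbitrarily small one.

Earlier work on zero-rate testing concerns error exponents, which vanish for distributions with full support and equal marginals [5], [6]. Tensorizing measures of a single distribution are studied in [7], and the correlation attainable from a single distribution with quantized outputs in [4], [8], [9]. The exact optimum of that problem is unresolved even for the erasure source [10]. For binary and Gaussian sources, a normalization similar to (1) appears in the work of Hadar, Liu, Polyanskiy, and Shayevitz [11], who shift the correlation by mixing in common randomness. Our comparison theorem is a Hilbert space counterpart of that reduction.

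Section II fixes notation, and Section III proves the tensorization results. Sections IV and V treat Bayesian testing and Fisher information. Section VI discusses longer messages and open problems.

## II. Correlation Regions

A *pair* is two distributions $(P_0,P_1)$ on a finite set $\mathcal X\times\mathcal Y$ with common marginals $P_X$ and $P_Y$. We take the marginals to have full support. Function spaces are complex, with inner product $\langle f,f'\rangle=\mathbb E[\bar ff']$.

For $c\in\{0,1\}$, the operator $T_cg(x):=\mathbb E_c[g(Y)\mid X=x]$ is a contraction from $L^2(P_Y)$ to $L^2(P_X)$. For functions of $n$ letters, put
$$
r_c(f,g):=\mathbb E_c\big[\overline{f(X^n)}g(Y^n)\big]=\langle f,T_c^{\otimes n}g\rangle ,
$$
and define the *correlation region*
$$
\mathcal R_n:=\{(r_0(f,g),r_1(f,g)):\|f\|\le1,\ \|g\|\le1\}\subset\mathbb C^2 .
$$
For the binary symmetric pair with correlations $(\rho_0,\rho_1)$, the Fourier expansion shows that $\mathcal R_n$ equals
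$$
\mathcal K_n(\rho_0,\rho_1):=\Big\{\sum_{k=0}^n w_k(\rho_0^k,\rho_1^k): w_k\in\mathbb C,\ \sum_k|w_k|\le1\Big\}.
$$

Suppose that the receiver obtains $U,V\in\{\pm1\}$ whose marginals do not depend on the hypothesis. The two joint distributions then differ at $(u,v)$ by $uv\Delta/4$, where $\Delta=\mathbb E_0[UV]-\mathbb E_1[UV]$. Under the uniform prior, the best decision rule is correct with probability $\frac12+\frac14|\Delta|$; see [1, Prop. 1]. Thus the optimal advantage is
$$
\mathrm{Adv}:=\mathrm P_{\mathrm c}^\star-\frac12=\frac14\sup_{n}\ \max_{f,g\ \text{Boolean}}|r_0(f,g)-r_1(f,g)|,\tag{2}
$$
where Boolean means $\{\pm1\}$-valued.

Call a function *standardized* if it has mean zero and norm one. The MCD of $n$ letters is the maximum of $r_0-r_1$ over real standardized functions. By its singular value characterization [1, Sec. V-A],
$$
\mathrm{MCD}_n=\|T_0^{\otimes n}-T_1^{\otimes n}\|=\max_{r\in\mathcal R_n}|r_0-r_1|.\tag{3}
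$$
Here we use that a real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$. The sequence $\mathrm{MCD}_n$ is nondecreasing, and we denote its limit by $\mathrm{MCD}_\infty$.

For $\gamma>0$, define a norm on $\mathbb C^2$ by
$$
\|r\|_\gamma:=\frac{|r_0+r_1|}{2}+\frac{|r_0-r_1|}{2\gamma}.
$$
Its unit ball is $\mathcal K_1(\gamma,-\gamma)$. By (1),
$$
\Gamma\le\gamma\iff \|r\|_\gamma\le1\ \text{ for all } r\in\mathcal R_1.\tag{4}
$$
It suffices to check this on standardized complex functions. Indeed, let $f_0,g_0$ be the centered versions of $f,g$. Then $r_c(f,g)=\overline{\mathbb Ef}\,\mathbb Eg+r_c(f_0,g_0)$, while $\|(1,1)\|_\gamma=1$ and $|\mathbb Ef||\mathbb Eg|+\|f_0\|\|g_0\|\le1$.

In particular, a binary symmetric pair has $\Gamma=|\rho_0-\rho_1|/(2-|\rho_0+\rho_1|)$. If $\rho_{\mathrm m}$ is the maximal correlation of $P_0$, then
$$
\Gamma(P_0,P_X\times P_Y)=\frac{\rho_{\mathrm m}}{2-\rho_{\mathrm m}}.\tag{5}
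$$

Finally, $\Gamma$ is always finite. Let $A=(T_0+T_1)/2$ and $B=(T_0-T_1)/2$. The parallelogram law gives $\|Ag\|^2+\|Bg\|^2\le\|g\|^2$, and likewise for the adjoints. Hence $B$ and $B^*$ vanish on the singular subspaces of $A$ for the value $1$. Let $f',g'$ be the components of $f,g$ orthogonal to those subspaces, and let $\sigma<1$ bound the remaining singular values. Then
$$
|\langle f,Bg\rangle|\le\|f'\|\|g'\|,\qquad |\langle f,Ag\rangle|\le1-(1-\sigma)\|f'\|\|g'\|,
$$
so $\Gamma\le1/(1-\sigma)$.

## III. Tensorization

Let $\rho_0,\rho_1\in[-1,1]$ be distinct. We say that a pair is *dominated* by $(\rho_0,\rho_1)$ if $\mathcal R_1\subset\mathcal K_1(\rho_0,\rho_1)$. This single-letter condition controls all blocklengths.

**Theorem 1 (Comparison).** Suppose that each of $n$ pairs, on possibly different alphabets, is dominated by $(\rho_0,\rho_1)$. Then, for their product and all $f,g$ of norm at most one,
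$$
(r_0(f,g),r_1(f,g))\in\mathcal K_n(\rho_0,\rho_1).
$$

**Corollary 1 (Level-$k$ Bounds).** Let $(P_0,P_1)$ be dominated by $(\rho_0,\rho_1)$, and let $f,g$ be Boolean functions of $n$ letters. Every decision rule based on $f(X^n)$ and $g(Y^n)$ has correct probability at most
$$
\frac12+\frac14\max_{1\le k\le n}|\rho_0^k-\rho_1^k|.
$$
If $|\rho_0|,|\rho_1|<1$ and $f,g$ are unbiased, the KL divergence between the two output distributions is at most
$$
\max_{1\le k\le n}d\Big(\frac{1+\rho_0^k}2\Big\|\frac{1+\rho_1^k}2\Big),
$$
where $d$ is the binary divergence. If there are unbiased single-letter Boolean functions $u,v$ with $\mathbb E_c[uv]=\rho_c$ for both $c$, then both bounds are attained by parities $\prod_{i\le k}u(x_i)$ and $\prod_{i\le k}v(y_i)$.

**Theorem 2 (Tensorization and Data Processing).** For any finite collection of pairs,
$$
\bar\Gamma\Big(\prod_iP_0^{(i)},\prod_iP_1^{(i)}\Big)=\max_i\bar\Gamma\big(P_0^{(i)},P_1^{(i)}\big).
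$$
Moreover, $\Gamma$ does not increase when $X$ and $Y$ are processed separately, even with shared randomness that is independent of the source and the hypothesis.

By (5), Theorem 2 contains Witsenhausen's tensorization theorem.

### A. Proof of Theorem 1

We use the operator Fejér–Riesz theorem [12], [13, Thm. 2.1] in degree one. It states that if $Q(z)=Q_{-1}z^{-1}+Q_0+Q_1z$ is a positive semidefinite operator on a Hilbert space for every $|z|=1$, then $Q(z)=(A'+zB')^*(A'+zB')$ on the unit circle, for some operators $A',B'$ on that space.

The following consequence is familiar in operator theory. It is related to Ando's theorem on the numerical radius [14] and to the uniqueness of the operator space structure of two-dimensional $\ell_1$ [15].

**Lemma 1.** Let $A,B:\mathcal H_Y\to\mathcal H_X$ be operators between finite-dimensional complex Hilbert spaces, with $\|A+zB\|\le1$ for all $|z|=1$. Then there are isometries $V:\mathcal H_X\to\mathcal H$ and $W:\mathcal H_Y\to\mathcal H$, and an orthogonal projection $\Pi$ on $\mathcal H$, such that
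$$
A=V^*(I-\Pi)W,\qquad B=V^*\Pi W .
$$

*Proof.* Factor $I-(A+zB)^*(A+zB)$ as $(A'+zB')^*(A'+zB')$. Let $\mathcal H=\mathcal H_X\oplus\mathcal H_Y$, and put $\tilde Ag=(Ag,A'g)$ and $\tilde Bg=(Bg,B'g)$. Then
$$
(\tilde A+z\tilde B)^*(\tilde A+z\tilde B)=I\qquad(|z|=1).
$$
Taking $z=1$ shows that $W:=\tilde A+\tilde B$ is an isometry. Comparing coefficients of $z$ gives $\tilde A^*\tilde B=0$. Thus the projection $\Pi$ onto the range of $\tilde B$ satisfies $\Pi W=\tilde B$ and $(I-\Pi)W=\tilde A$. Take $Vf=(f,0)$. ∎

Consider one dominated pair. Since $\rho_0\ne\rho_1$, we can write $T_c=A+\rho_cB$ for $c=0,1$. Then
$$
(r_0,r_1)=\langle f,Ag\rangle(1,1)+\langle f,Bg\rangle(\rho_0,\rho_1).
$$
The vectors $(1,1)$ and $(\rho_0,\rho_1)$ are linearly independent. Domination therefore gives $|\langle f,Ag\rangle|+|\langle f,Bg\rangle|\le1$ for all complex $f,g$ of norm at most one. Hence $\|A+zB\|\le1$ on the unit circle, and Lemma 1 yields
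$$
T_c=V^*\big((I-\Pi)+\rho_c\Pi\big)W .
$$

Apply this to each pair, obtaining $V_i,W_i,\Pi_i$. For $S\subset[n]$, let $\Pi_S$ be the tensor product with factor $\Pi_i$ for $i\in S$ and factor $I-\Pi_i$ otherwise. These projections are mutually orthogonal and sum to the identity. Define vector-valued Fourier coefficients by
$$
\widehat f(S):=\Pi_S(V_1\otimes\cdots\otimes V_n)f,\qquad \widehat g(S):=\Pi_S(W_1\otimes\cdots\otimes W_n)g .
$$
They satisfy $\sum_S\|\widehat f(S)\|^2=\|f\|^2$ and $\sum_S\|\widehat g(S)\|^2=\|g\|^2$. Expanding the tensor product of the operators gives
$$
r_c(f,g)=\sum_{S\subset[n]}\rho_c^{|S|}\langle\widehat f(S),\widehat g(S)\rangle .\tag{6}
$$
By the Cauchy–Schwarz inequality, the numbers $w_k=\sum_{|S|=k}\langle\widehat f(S),\widehat g(S)\rangle$ satisfy $\sum_k|w_k|\le1$. ∎

### B. Proof of Corollary 1

For Boolean functions, $(r_0,r_1)$ is real. Taking real parts in Theorem 1 shows that it is a convex combination of the points $\pm(\rho_0^k,\rho_1^k)$, $0\le k\le n$. This bounds $|r_0-r_1|$ and proves the first claim.

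For unbiased functions, the divergence is $d(\frac{1+r_0}2\|\frac{1+r_1}2)$. This expression is jointly convex, is invariant under $r\mapsto-r$, and vanishes at $(1,1)$. The second claim follows. The stated parities are unbiased and have $r_c=\rho_c^k$, so they attain each bound for a maximizing $k$. ∎

### C. Proof of Theorem 2

Let $\gamma$ be the maximum on the right side. Functions of one coordinate show that the left side is at least $\gamma$. The reverse inequality is trivial for $\gamma\in\{0,1\}$.

For $0<\gamma<1$, every pair is dominated by $(\gamma,-\gamma)$, by (4). The norm $\|(\gamma^k,(-\gamma)^k)\|_\gamma$ equals $\gamma^k$ for even $k$ and $\gamma^{k-1}$ for odd $k$. Hence $\mathcal K_n(\gamma,-\gamma)$ lies in the unit ball of $\|\cdot\|_\gamma$. Theorem 1 and (4) now give the reverse inequality.

For data processing, let $\omega$ denote all the randomness used by the terminals. Given $\omega$, functions $f,g$ of the processed variables become functions $f_\omega(X),g_\omega(Y)$. If the original pair has $\Gamma\le\gamma$, then
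$$
\|r(f,g)\|_\gamma\le\mathbb E_\omega\|r(f_\omega,g_\omega)\|_\gamma\le\mathbb E_\omega\big[\|f_\omega\|\|g_\omega\|\big]\le\|f\|\|g\|,
$$
and (4) applies. ∎

**Remark 1 (Computation).** Let $P_0\ne P_1$, $A=(T_0+T_1)/2$, and $B=(T_0-T_1)/2$. By (4), $1/\Gamma$ is the largest $t$ such that $\|A+tzB\|\le1$ on the unit circle. This condition holds if and only if there are Hermitian $F,G$ with
$$
\begin{bmatrix}I-F&A\\A^*&I-G\end{bmatrix}\succeq0,\qquad\begin{bmatrix}F&tB\\tB^*&G\end{bmatrix}\succeq0 .
$$
For necessity, apply Lemma 1 to $A$ and $tB$, and take $F=V^*\Pi V$ and $G=W^*\Pi W$. For sufficiency, conjugate the second matrix by $\mathrm{diag}(I,zI)$ and add the first. Thus $1/\Gamma$ is the value of a semidefinite program with two blocks of size $|\mathcal X|+|\mathcal Y|$.

## IV. Bayesian Hypothesis Testing

We now show that $\Gamma$ also governs what can be achieved. Put $\psi(0)=0$ and, for $\gamma>0$,
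$$
\psi(\gamma):=\max_{\vartheta\ge0}2e^{-\vartheta/\gamma}|\sin\vartheta|=\frac{2\gamma}{\sqrt{1+\gamma^2}}\exp\Big(-\frac{\arctan\gamma}{\gamma}\Big).\tag{7}
$$
The maximum is attained at $\vartheta=\arctan\gamma$. The function $\psi$ is continuous and increasing, and $\psi(\gamma)/\gamma\to2/e$ as $\gamma\to0$.

**Theorem 3 (Maximal Correlation Difference).** Every pair satisfies
$$
\psi(\Gamma)\le\mathrm{MCD}_\infty\le2\bar\Gamma .
$$
For every $\gamma>0$, among pairs with $\Gamma=\gamma$, the infimum of $\mathrm{MCD}_\infty$ is $\psi(\gamma)$ and the maximum is $2\min\{\gamma,1\}$.

**Theorem 4 (Boolean Functions).** Every pair satisfies
$$
\frac{\bar\Gamma}{10}\le\frac1\pi\arcsin\frac{\mathrm{MCD}_\infty}{2}\le\mathrm{Adv}\le\frac{\mathrm{MCD}_\infty}4\le\frac{\bar\Gamma}{2}.
$$

The MCD bound becomes exact in a quantum version of the problem. Let the terminals share a finite-dimensional entangled state, independent of the source and the hypothesis. Each terminal measures a $\{\pm1\}$-valued observable chosen according to its samples, and sends the classical outcome. Let $\mathrm{Adv}^{\mathrm{ent}}$ be the supremum of the advantage over all such schemes and all $n$.

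**Theorem 5 (Shared Entanglement).** Every pair satisfies $\mathrm{Adv}^{\mathrm{ent}}=\mathrm{MCD}_\infty/4$.

A constant-factor estimate does not tell us when the error probability can vanish. That question has an exact answer, analogous to Witsenhausen's result on extracting a common bit [4].

**Theorem 6 (Vanishing Error).** A pair has $\mathrm P_{\mathrm c}^\star=1$ if and only if there are functions $u:\mathcal X\to\{0,\pm1\}$ and $v:\mathcal Y\to\{0,\pm1\}$, not identically zero, such that $u(X)=v(Y)$ almost surely under $P_0$ and $u(X)=-v(Y)$ almost surely under $P_1$.

### A. Proof of Theorem 3

*Upper bound.* Always $\mathrm{MCD}_n\le2$. If $\Gamma<1$, Theorem 2 shows that the $n$-letter pair has the same $\Gamma$. Then (1) and (3) give $\mathrm{MCD}_n\le2\Gamma$.

*Lower bound.* Take $(r_0,r_1)\in\mathcal R_1$ with $r_0\ne r_1$, realized by $f$ and $g$. After multiplying $g$ by a phase, we may assume that $m:=(r_0+r_1)/2\in[0,1)$. Put $\delta=(r_0-r_1)/2$ and $\gamma=|\delta|/(1-m)$, so that $\gamma$ is the ratio in (1).

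The products $\prod_{i\le k}f(x_i)$ and $\prod_{i\le k}g(y_i)$ show that $\mathrm{MCD}_\infty\ge|r_0^k-r_1^k|$ for every $k$. Averaging over a Poisson degree with mean $\lambda$ gives
$$
\mathrm{MCD}_\infty\ge\Big|\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}(r_0^k-r_1^k)\Big|=2e^{-\lambda(1-m)}|\sinh(\lambda\delta)| .
$$
For complex $z$ with $|z|\le\pi$, Euler's product gives
$$
|\sinh z|=|z|\prod_{j\ge1}\Big|1+\frac{z^2}{j^2\pi^2}\Big|\ge|z|\prod_{j\ge1}\Big(1-\frac{|z|^2}{j^2\pi^2}\Big)=\sin|z| .
$$
Choose $\lambda=\vartheta/|\delta|$ with $\vartheta=\arctan\gamma$. We obtain $\mathrm{MCD}_\infty\ge2e^{-\vartheta/\gamma}\sin\vartheta=\psi(\gamma)$. Taking the supremum over $(r_0,r_1)$ proves the bound.

*Sharpness of the lower bound.* Fix $\gamma>0$. Choose $q\ge3$ such that $\eta:=\gamma\tan(\pi/q)\le1$, and let $0<\epsilon<1/2$. Let $X$ be uniform on $\mathbb Z_q$ and $Y=X+Z$, where $Z$ is independent of $X$ and
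$$
P_c(Z=0)=1-\epsilon,\qquad P_c(Z=\pm1)=\frac\epsilon2\big(1\pm(-1)^c\eta\big).\tag{8}
$$
The characters of $\mathbb Z_q$ diagonalize both operators. With $\omega_j=2\pi j/q$, the eigenvalues of $T_0$ are
$$
\lambda_j=1-s_j+\mathrm i\,\epsilon\eta\sin\omega_j,\qquad s_j=\epsilon(1-\cos\omega_j)\in[0,2\epsilon],
$$
and those of $T_1$ are $\bar\lambda_j$. Thus $\mathcal R_1$ consists of the sums $\sum_jw_j(\lambda_j,\bar\lambda_j)$ with $\sum_j|w_j|\le1$. By (4),
$$
\Gamma=\max_{j\ne0}\frac{|\operatorname{Im}\lambda_j|}{s_j}=\eta\cot\frac\pi q=\gamma .
$$

Since $|\operatorname{Im}\lambda_j|\le\gamma s_j$, we have
$$
|\arg\lambda_j|\le\frac{\gamma s_j}{1-2\epsilon},\qquad-\ln|\lambda_j|\ge\frac{1-|\lambda_j|^2}2\ge s_j\big(1-(1+\gamma^2)\epsilon\big).
$$
For small $\epsilon$, it follows that $|\arg\lambda_j|\le-\gamma_\epsilon\ln|\lambda_j|$, where
$$
\gamma_\epsilon:=\frac{\gamma}{(1-2\epsilon)(1-(1+\gamma^2)\epsilon)} .
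$$
Every product of the $\lambda_j$ therefore has the form $e^{-t+\mathrm i\vartheta}$ with $|\vartheta|\le\gamma_\epsilon t$. The corresponding eigenvalue of $T_0^{\otimes n}-T_1^{\otimes n}$ has modulus $2e^{-t}|\sin\vartheta|\le\psi(\gamma_\epsilon)$. The eigenbasis is orthonormal, so $\mathrm{MCD}_\infty\le\psi(\gamma_\epsilon)$. This tends to $\psi(\gamma)$ as $\epsilon\to0$.

*Sharpness of the upper bound.* For $\gamma\le1$, use the binary symmetric pair $(\gamma,-\gamma)$. For $\gamma>1$, take an equal mixture, on disjoint alphabets, of the pair (8) and the binary symmetric pair $(1,-1)$. The operators are then direct sums. Hence $\Gamma=\max\{\gamma,1\}=\gamma$ by (4), and $\mathrm{MCD}_1=2$. ∎

### B. Proof of Theorem 4

Assume $P_0\ne P_1$, since otherwise all terms vanish. The last two inequalities follow from (2), (3), and Theorem 3.

For the second inequality we use Witsenhausen's central limit rounding [4]. Let real standardized $f,g$ attain $r_0-r_1=\mathrm{MCD}_n$. Apply them to $N$ independent blocks, obtaining $(f_j,g_j)_{j\le N}$. The terminals send the signs of $\sum_jf_j$ and $\sum_jg_j$, with $\operatorname{sgn}0:=1$.

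Under $P_c$, the normalized sums converge in distribution to standard Gaussians with correlation $r_c$. The limit gives no mass to the coordinate axes, even if $|r_c|=1$. By Sheppard's formula, the expected product of the two bits tends to $\frac2\pi\alpha_c$, where $\alpha_c=\arcsin r_c$. Since
$$
\frac{r_0-r_1}2=\cos\frac{\alpha_0+\alpha_1}2\,\sin\frac{\alpha_0-\alpha_1}2\le\sin\frac{\alpha_0-\alpha_1}2,
$$
we obtain
$$
\mathrm{Adv}\ge\frac{\alpha_0-\alpha_1}{2\pi}\ge\frac1\pi\arcsin\frac{\mathrm{MCD}_n}2 .
$$
Now let $n\to\infty$.

For the first inequality, take $\vartheta=\gamma\pi/4$ in (7). Concavity of the sine gives $\psi(\gamma)\ge\gamma\psi(1)$ for $\gamma\le1$. By monotonicity, $\psi(\Gamma)\ge\psi(1)\bar\Gamma$ for every pair. The claim follows from Theorem 3, the inequality $\arcsin x\ge x$, and
$$
\frac{\psi(1)}{2\pi}=\frac{\sqrt2\,e^{-\pi/4}}{2\pi}>0.102 .\qquad\blacksquare
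$$

**Remark 2.** Dictators attain $\mathrm{Adv}=\bar\Gamma/2$ for the binary pairs $(\gamma,-\gamma)$. Theorem 3 at $\gamma=1$ shows that $1/10$ cannot be replaced by any constant greater than $\psi(1)/4<0.162$.

### C. Proof of Theorem 5

Again assume $P_0\ne P_1$. The distribution of each outcome depends only on the corresponding source marginal. Hence the advantage is still $|\Delta|/4$.

Tsirelson's theorem [16] states that a real matrix is the matrix of expected products of the outcomes of such measurements if and only if it has the form $\mathbf u(x^n)\cdot\mathbf v(y^n)$, where $\mathbf u(x^n)$ and $\mathbf v(y^n)$ are real unit vectors. Applying (3) to each coordinate gives
$$
|\Delta|\le\mathrm{MCD}_n\sum_j\|u_j\|\|v_j\|\le\mathrm{MCD}_n .
$$

Conversely, take $(f_j,g_j)_{j\le N}$ from the preceding proof. Let $\mathbf u$ and $\mathbf v$ be the vectors $(f_j)_j$ and $(g_j)_j$ scaled to unit length, with an arbitrary choice if a vector is zero. By the law of large numbers, $\mathbf u\cdot\mathbf v\to r_c$ almost surely under $P_c$. Bounded convergence gives $\Delta\to\mathrm{MCD}_n$. ∎

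### D. Proof of Theorem 6

Suppose that $u,v$ exist. Under either hypothesis, $u(X_i)$ and $v(Y_i)$ are nonzero at the same positions. Each terminal sends its first nonzero value. The product reveals the hypothesis unless all values are zero, and the probability of that event tends to zero.

For the converse, consider $M=T_0T_1^*$. This is the transition matrix
$$
M(x,x')=\sum_yP_0(y|x)P_1(x'|y),
$$
with stationary distribution $P_X$. Since $P_X$ has full support, $\mathcal X$ splits into closed irreducible classes.

First suppose that some class has even period. Let $u$ alternate between $1$ and $-1$ on its cyclic subclasses and vanish elsewhere. Then $Mu=-u$. Put $v=-T_1^*u$, so that $T_0v=u$. We have $\mathbb E_0[uv]=\|u\|^2$ and $\mathbb E_1[uv]=-\|v\|^2$, and hence
$$
\mathbb E_0[(u-v)^2]+\mathbb E_1[(u+v)^2]=0 .
$$
Both required identities follow, and they force $v$ to take values in $\{0,\pm1\}$.

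It remains to show that $\mathrm P_{\mathrm c}^\star<1$ when all periods are odd. Along common multiples of the periods, the powers of $M$ converge to the conditional expectation given the cyclic subclass. This is an orthogonal projection, and it is unchanged by multiplication on either side by those powers. We can therefore choose an odd $L$ such that $M^L$ is an orthogonal direct sum of an identity and an operator of norm at most $1/2$.

With $K=M^{\otimes n}$, the operator $K^L$ has the same form for every $n$. Thus $\|(I+K^L)f\|\ge\|f\|/2$. Since $L$ is odd,
$$
I+K^L=(I-K+\cdots+K^{L-1})(I+K),
$$
and so $\|(I+K)f\|\ge\|f\|/(2L)$.

On the other hand, for real $f,g$ of norm one,
$$
\begin{aligned}
\|(I+K)f\|&\le\|f-T_0^{\otimes n}g\|+\|g+(T_1^*)^{\otimes n}f\|\\
&\le\sqrt{2(1-r_0)}+\sqrt{2(1+r_1)}\\
&\le2\sqrt{2-(r_0-r_1)} .
\end{aligned}
$$
Consequently $\mathrm{MCD}_\infty\le2-1/(16L^2)$, and Theorem 4 gives $\mathrm P_{\mathrm c}^\star<1$. ∎

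### E. Remarks on Real-Valued Functions

Maximal correlation and the MCD are unchanged when complex functions are allowed. The situation for $\Gamma$ is different.

**Proposition 1.** For every $0<\epsilon<1/2$, there are two pairs such that:

1. Real single-letter functions of norm at most one produce exactly the same set of points $(r_0,r_1)$ for both pairs.
2. The first pair has $\mathrm{Adv}>1/20$, and the second has $\mathrm{Adv}\le\sqrt{\epsilon/8}$.

*Proof.* Put $a=1-\frac32\epsilon$ and $b=\frac{\sqrt3}2\epsilon$. The first pair is (8) with $q=3$ and $\eta=1$. It has $\Gamma=1/\sqrt3$, so $\mathrm{Adv}>1/20$ by Theorem 4. On the plane of real mean-zero functions, $T_c=aI+(-1)^cbJ$, where $J$ is a rotation through a right angle. Real standardized functions therefore trace the ellipse
$$
r_c=a\cos\varphi+(-1)^cb\sin\varphi,\qquad\varphi\in[0,2\pi).\tag{9}
$$

For the second pair, let $X$ be uniform on $\{\pm1\}$ and let $P_Y=(\frac12,\frac14,\frac14)$. The functions $g_1=(1,-1,-1)$ and $g_2=(0,\sqrt2,-\sqrt2)$ form an orthonormal basis of the mean-zero functions of $Y$. Set
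$$
P_c(x,y)=\tfrac12P_Y(y)\Big[1+x\big(ag_1(y)+(-1)^cbg_2(y)\big)\Big].
$$
This is nonnegative because $a+\sqrt2b\le1$. Real standardized functions again trace (9). Separating the means as in Section II proves the first assertion.

For $f(x)=x$ and a complex standardized function $g=\alpha g_1+\beta g_2$, we have
$$
\|r\|_\gamma=a|\alpha|+\frac{b|\beta|}\gamma\le\sqrt{a^2+b^2/\gamma^2}.
$$
Every standardized $f$ equals $x$ up to a phase. By (4), $\Gamma\le b/\sqrt{1-a^2}\le\sqrt{\epsilon/2}$, and Theorem 4 completes the proof. ∎

In the first pair, the hypotheses differ in the direction of a rare cyclic shift. Complex characters record this direction as a phase, which accumulates when letters are multiplied.

## V. Fisher Information Setting

Let $P_\theta$ be a differentiable family on a finite set $\mathcal X\times\mathcal Y$, indexed by an open interval, whose marginals do not depend on $\theta$. Fix $\theta$, write $r=\mathbb E_\theta[\bar fg]$, and denote derivatives in $\theta$ by dots. The local version of (1) is
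$$
\Lambda:=\sup_{f,g}\frac{|\dot r|}{1-|r|},
$$
over complex single-letter functions of norm at most one, again with $0/0:=0$.

Since $\dot P$ vanishes wherever $P_\theta$ does, $P_\theta\pm t\dot P$ form a pair for small $t>0$. This pair has $\Gamma=t\Lambda$. In particular, $\Lambda$ is finite and can be computed as in Remark 1.

For Boolean functions of $n$ letters, the Fisher information of the product $f(X^n)g(Y^n)$ is
$$
G_\times(n,f,g,\theta)=\frac{\dot r^2}{1-r^2},
$$
interpreted as zero when $|r|=1$. If $f$ and $g$ are unbiased, this equals the Fisher information of the output pair.

**Theorem 7 (Fisher Information).** For every such family,
$$
\frac{4}{\pi^2e^2}\Lambda^2\le\sup_{n,f,g}G_\times(n,f,g,\theta)\le\Lambda^2 .
$$

*Proof.* If $\Lambda=0$, then $\dot P=0$ and the claim is trivial. Otherwise, let $T$ be the conditional expectation operator of $P_\theta$. The definition of $\Lambda$ gives $\|T+z\dot T/\Lambda\|\le1$ for $|z|=1$. Lemma 1 and the expansion leading to (6) show that, for Boolean $f,g$,
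$$
h(t):=\langle f,(T+t\dot T)^{\otimes n}g\rangle=\sum_{k=0}^nw_k(t\Lambda)^k,\qquad\sum_k|w_k|\le1 .
$$
Here $r=w_0$ and $\dot r=\Lambda w_1$. Hence $\dot r^2\le\Lambda^2(1-|r|)^2\le\Lambda^2(1-r^2)$, which is the upper bound.

For $t\Lambda\le1$, the same expansion gives, uniformly in $n,f,g$,
$$
|h(t)-h(-t)|\le2t|\dot r|+2(t\Lambda)^3 .
$$
Apply Theorems 3 and 4 to the pair $P_\theta\pm t\dot P$. The supremum of the left side over $n,f,g$ is then at least $\frac2\pi\psi(t\Lambda)$. Dividing by $2t$ and letting $t\to0$ gives $\sup|\dot r|\ge2\Lambda/(\pi e)$. Finally, $G_\times\ge\dot r^2$. ∎

**Remark 3.** For biased functions, the output pair can carry much more information than the product. Take binary alphabets with $P_X(1)=P_Y(1)=1/3$ and $P_\theta(1,1)=\theta$. As $\theta\to0$, the correlation coefficient tends to $-1/2$ and has derivative $9/2$, so $\Lambda\to9$. Yet the Fisher information of $(X,Y)$ is at least $1/\theta$.

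## VI. Discussion

For finite sources with equal marginals, $\bar\Gamma$ plays the role in one-bit testing that maximal correlation plays in correlation distillation. It tensorizes, it does not increase under local processing, and it determines the optimal advantage within a universal factor.

The characterization also covers the one function problem and messages of bounded size. Suppose that the receiver sees all of $Y^n$ and an $m$-valued function of $X^n$, where $m\ge2$. Let the level sets of this function be $\mathcal A_1,\dots,\mathcal A_m$, with probabilities $p_1,\dots,p_m$. The operator $(T_0^{\otimes n}-T_1^{\otimes n})^*$ annihilates constants, so the advantage satisfies
$$
\frac14\sum_{j=1}^m\big\|(T_0^{\otimes n}-T_1^{\otimes n})^*\mathbf 1_{\mathcal A_j}\big\|_1\le\frac{\mathrm{MCD}_n}4\sum_{j=1}^m\sqrt{p_j(1-p_j)}\le\frac{\sqrt{m-1}}2\,\bar\Gamma .
$$
The lower bound $\bar\Gamma/10$ continues to hold for the optimum.

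Two questions remain open. The first is the best lower constant in Theorem 4. The second is whether a single-letter quantity determines, within a universal factor, the largest Fisher information of a possibly biased output pair. For binary symmetric sources the exact value is known [2], but Remark 3 shows that $\Lambda$ cannot serve in general.
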